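\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}

\title{Mean Field Contest with Heterogeneous Players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a contest in which a continuum of players stop diffusions absorbed at zero and are paid by rank. For identical Brownian players with drift below a threshold, Nutz and Zhang proved existence and uniqueness of an equilibrium. We keep their class of rewards but let the initial value, drift and volatility vary across players. If players are allowed never to stop, an equilibrium always exists. For identical players it is unique and explicit for every drift, which shows exactly when an equilibrium in finite stopping times exists. We then determine the rewards for which the equilibrium payoff function is unique in every population: they are the convex rewards and the cut-off rewards. Any other reward has several equilibria in some population with at most six types. Three types with constant drifts suffice if the reward takes finitely many values or is not constant near the top rank.
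\end{abstract}

\section{Introduction}

We consider a continuum of players, each of whom watches her own diffusion, absorbed at the origin, and decides when to stop it. The stopping levels are ranked, and rank $r\in[0,1]$ is paid $R(r)$. This is the mean field contest of Nutz and Zhang~\cite{NZ}, which goes back to the $n$-player game of Seel and Strack~\cite{SS}. The main theorem of~\cite{NZ} gives a unique and explicit equilibrium when all players have the same Brownian dynamics, start at the same point, and have a drift below a threshold $\bar\mu_\infty$. We remove these three restrictions. Existence survives, once players are allowed never to stop. Uniqueness does not, and we find exactly the rewards for which it holds in every population.

Most work on this contest concerns finitely many symmetric players. It covers general diffusions~\cite{FH15}, a common random initial law~\cite{FH16} and general prizes~\cite{FN,NZn}; see~\cite{Wh} for a recent study of symmetric contests in which players choose distributions. Unequal loss constraints are treated in~\cite{Seel}. In the literature on status, a continuum of agents with unequal wealth take fair gambles~\cite{BMW,RR}. In our terms, these agents differ in their initial values but share a scale function. Heterogeneous players also appear in the mean field tournament of~\cite{BCZ}, where they control a drift at a cost. We are not aware of earlier results on the mean field stopping contest with unequal scale functions.

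\paragraph{Existence.}
With heterogeneous players there is no explicit candidate to verify, and ties make the payoffs discontinuous. We first resolve all ties at finite levels against the player, which yields a semicontinuous game covered by Ky Fan's inequality~\cite{Fan}. This does not lower any player's value, since she can always aim slightly higher. The idea is in the spirit of Reny's payoff security~\cite{Reny}. For identical players, a supporting line then identifies the equilibrium. This recovers \cite[Theorem~2.1]{NZ} and extends it beyond $\bar\mu_\infty$, where a fraction of the players never stop and share the top prizes.

\paragraph{Uniqueness.}
By uniqueness we mean that all equilibria assign the same payoff to each stopping level. It holds in every population if $R$ is convex, and also if $R$ is a cut-off, that is, pays one prize to a top fraction of the ranks and a lower one to the rest. Bayraktar and Zhang \cite[Remark~3.4]{BZ} observed that convex rank rewards satisfy the monotonicity condition of Lasry and Lions~\cite{LL}. In their game, a strictly convex cost of effort turns monotonicity into uniqueness. Here there is no such cost, and best replies are far from unique. For rewards with affine pieces we therefore need a further argument, based on the smoothness of scale functions.

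\paragraph{Multiplicity.}
No other reward guarantees uniqueness, however close it is to a convex one. To show this we let two types with negative drift occupy a band of ranks inside a driftless population. If the reward is not convex and is not constant near the top rank, the drift can be tuned so that the band is in equilibrium at two different positions. Rewards that are constant near the top rank require a second construction. In particular, a prize schedule with finitely many levels guarantees uniqueness if and only if it has two levels.

\section{Mean Field Equilibrium}\label{se:model}

As in~\cite{NZ}, a \emph{reward} is a right-continuous decreasing function $R$ on $[0,1]$ with $R(0)>R(1-)=R(1)$. Monotonicity is meant in the weak sense. Increasing affine transformations of $R$ do not change the game, so we take $R(0)=1$ and $R(1)=0$. Put
\[
g(y)=R(1-y),\qquad \bar R=\int_0^1R(r)\,dr.
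\]
Thus $g$ is increasing and left-continuous, with $g(0+)=g(0)=0$ and $g(1)=1$. We say that $R$ has a \emph{top plateau} if $R(r)=1$ for some $r>0$, and that $R$ is a \emph{cut-off} if $R=1_{[0,\alpha)}$ for some $\alpha\in(0,1)$.

A \emph{population} is a standard probability space $(\Theta,\pi)$ of types. A player of type $\theta$ observes
\[
dX_t=\mu_\theta(X_t)\,dt+\sigma_\theta(X_t)\,dW_t,\qquad X_0=x_\theta>0,
\]
absorbed at $0$. The coefficients are continuous on $[0,\infty)$, $\sigma_\theta>0$, the diffusion does not explode, and all data are measurable in $\theta$. Let $h_\theta$ be the scale function with $h_\theta(0)=0$ and $h_\theta(x_\theta)=1$. It is $C^2$ with $h_\theta'>0$. We set $E_\theta=\{x\in[0,\infty]:h_\theta(x)<\infty\}$.

The player chooses a randomized stopping time $\tau\le\infty$, with $X_\infty=\lim_tX_t\in\{0,\infty\}$. The set of attainable laws of $X_\tau$ is
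\[
\cF_\theta=\Big\{\text{distributions $G$ on $E_\theta$}:\ \int h_\theta\,dG\le1,\text{ with equality if }h_\theta(\infty)<\infty\Big\}.
\]
Indeed, $h_\theta(X)$ is a time-changed Brownian motion run until it leaves $(0,h_\theta(\infty))$, so this is Skorokhod's embedding theorem; see \cite{Ob,SS}. If $h_\theta(\infty)=\infty$, a mean below $1$ is obtained by first waiting until $h_\theta(X)$ has dropped to that mean.

A \emph{profile} is a measurable family with $F_\theta\in\cF_\theta$ for a.e.\ $\theta$. Its \emph{aggregate} is $F=\int F_\theta\,\pi(d\theta)$; as in~\cite{NZ}, the exact law of large numbers~\cite{Sun} identifies $F$ with the realized distribution of stopping levels. We also write $F$ for the cdf, with $F(0-)=0$ and $F(\infty)=1$. With ties broken uniformly, stopping at $x\in[0,\infty]$ pays
\begin{equation}\label{eq:xi}
\xi^F(x)=\int_0^1g\big((1-s)F(x-)+sF(x)\big)\,ds .
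\end{equation}
This function is increasing, and $\int\xi^FdF=\bar R$ for every $F$. The \emph{value} of type $\theta$ is $v_\theta=\sup_{G\in\cF_\theta}\int\xi^FdG$. A profile is an \emph{equilibrium} if $F_\theta$ attains $v_\theta$ for a.e.\ $\theta$. We call the equilibrium \emph{unique} if all equilibria have the same payoff function $\xi^F$. Throughout, $U$ is uniform on $(0,1)$ and $|\cdot|$ also denotes Lebesgue measure.

\begin{theorem}\label{th:main}
Let $R$ be a reward.
\begin{enumerate}
\item[(i)] Every population has an equilibrium.
\item[(ii)] Suppose there is a single type, with scale function $h$. Let $m(p)=\frac1p\int_0^pR(r)\,dr$, $m(0)=1$, and
\[
p^*=\min\{p\in[0,1]:m(p)\le\bar R\,h(\infty)\},\qquad R^*=m(p^*)1_{[0,p^*)}+R\,1_{[p^*,1]}.
\]
Then every equilibrium has the same aggregate, namely the law of $h^{-1}(R^*(U)/\bar R)$.
\item[(iii)] The equilibrium is unique in every population if and only if $R$ is convex or a cut-off.
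\item[(iv)] If $R$ is neither convex nor a cut-off, some population with at most six types, unit volatility and smooth bounded drifts has two equilibria with different values. If moreover $R$ has no top plateau or takes finitely many values, three types suffice: one with zero drift and two with a common constant negative drift.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rk:finite}
The game of~\cite{NZ} requires $\tau<\infty$. Its equilibria are precisely our equilibria with $F\{\infty\}=0$. Indeed, for such $F$ the function $\xi^F$ is continuous at $\infty$, so by Lemma~\ref{le:reply} below the values are approached by finite exit times. For identical players with constant coefficients $\mu,\sigma$ and initial value $x_0$, the inequality $\bar R\,h(\infty)>1$ reads
\[
\mu<\bar\mu_\infty=\frac{\sigma^2}{2x_0}\log\frac1{1-\bar R}.
\]
In that case $R^*=R$, and (ii) gives the equilibrium of \cite[Theorem~2.1]{NZ}. In general, (i) and (ii) show that an equilibrium in finite stopping times exists if and only if either $\mu<\bar\mu_\infty$, or $\mu=\bar\mu_\infty$ and $R$ has no top plateau.
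\end{remark}

\begin{remark}
Uniqueness is stated for $\xi^F$ because, under a cut-off, players who start above the winning level have many equivalent strategies. For convex $R$, the proof shows that $F$ itself is unique unless $\xi^F$ vanishes on $[0,\infty)$. That exception cannot occur if $h_\theta(\infty)=\infty$ for all $\theta$.
\end{remark}

The following instance of multiplicity can be checked by hand.

\begin{example}
Let $R$ pay $1$, $\frac12$ and $0$ to the fractions $\frac{12}{43}$, $\frac{28}{43}$ and $\frac3{43}$ of the ranks. All players start at $4$ and have unit volatility. Type $A$ has mass $\frac{15}{43}$ and no drift. Type $B$ has mass $\frac{28}{43}$ and drift $-\frac12\log2$, so that $2^x$ is a scale function. The profiles
\[
F_A=\tfrac15\delta_0+\tfrac45\delta_5,\quad F_B=\delta_4
\qquad\text{and}\qquad
F_A=\tfrac15\delta_0+\tfrac4{15}\delta_3+\tfrac8{15}\delta_6,\quad F_B=\tfrac67\delta_3+\tfrac17\delta_6
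\]
are feasible. In the first, $\xi^F$ jumps by $\frac12$ at $4$ and at $5$, and is dominated by $x/5$ and by $2^x/32$. In the second, it jumps at $3$ and at $6$, and is dominated by $x/6$ and by $(2^x+48)/112$. Each majorant equals $\xi^F$ where the corresponding type stops. Hence both profiles are equilibria, with values $(\frac45,\frac12)$ and $(\frac23,\frac47)$.
\end{example}

\section{Proof of Theorem~\ref{th:main}: Existence and Uniqueness}

\subsection{Best Replies and Existence}

We start with the classical description of optimal stopping by concave envelopes (see, e.g., \cite{DK}), in the form we need.

\begin{lemma}\label{le:reply}
Fix $F$ and $\theta$. There is a function $u_\theta=\beta_\theta+\lambda_\theta h_\theta$ with $\beta_\theta,\lambda_\theta\ge0$ such that $u_\theta\ge\xi^F$ on $E_\theta$ and $u_\theta(x_\theta)=v_\theta$. Every best reply is concentrated on $\{u_\theta=\xi^F\}$. Moreover, $v_\theta$ is the supremum of the payoffs from stopping at the exit of $(a,b)$, over $a<x_\theta<b$ in $E_\theta$.
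\end{lemma}

\begin{proof}
The concave envelope of $\xi^F\circ h_\theta^{-1}$ on $h_\theta(E_\theta)$ is increasing. Its value $c$ at the interior point $1$ is the supremum of $\int\xi^FdG$ over all $G$ with at most two atoms and $\int h_\theta\,dG=1$. These $G$ are the exit laws and $\delta_{x_\theta}$, and the latter can be omitted by letting $b\downarrow x_\theta$. A supporting line at $1$ gives $u_\theta$. All claims follow from $\int\xi^FdG\le\int u_\theta\,dG\le c$ for $G\in\cF_\theta$.
\end{proof}

Ky Fan's inequality~\cite{Fan} is the following statement. Let $\cK$ be a nonempty compact convex subset of a Hausdorff topological vector space. Let $f:\cK\times\cK\to\R$ be lower semicontinuous in the first variable and concave in the second, with $f(F,F)\le0$ for all $F$. Then some $F\in\cK$ satisfies $f(F,G)\le0$ for all $G\in\cK$.

\begin{proof}[Proof of Theorem~\ref{th:main}\,(i).]
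The probability kernels from $\Theta$ to $[0,\infty]$ form a weak$^*$ compact convex subset of the dual of $L^1(\pi;C[0,\infty])$. A kernel is a profile if and only if
\[
\int_A\int(h_\theta\wedge n)\,dF_\theta\,\pi(d\theta)\le\pi(A)
\]
for all $n\ge1$ and measurable $A$, with equality when $A\subseteq\{\theta:h_\theta(\infty)\le n\}$. These conditions are closed and convex. Hence the set $\cK$ of aggregates is convex, and compact for weak convergence on $[0,\infty]$.

Define $\zeta^F(x)=g(F(x-))$ for $x<\infty$ and $\zeta^F(\infty)=\xi^F(\infty)$. The map $F\mapsto F(x-)$ is lower semicontinuous for each $x\le\infty$, and $g$ is increasing and lower semicontinuous. By Fatou's lemma, $F\mapsto\zeta^F(x)$ is lower semicontinuous for each $x\le\infty$, and then so is $F\mapsto f(F,G):=\int\zeta^FdG-\bar R$. Since $\zeta^F\le\xi^F$, we have $f(F,F)\le0$. Thus there is a profile $(F_\theta)$ whose aggregate $F$ satisfies
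\begin{equation}\label{eq:fan}
\int\zeta^FdG\le\bar R\quad\text{for all }G\in\cK.
\end{equation}

Note that $\zeta^F(x')\ge\xi^F(x)$ for $x'>x$. Moving the finite endpoints in Lemma~\ref{le:reply} slightly to the right, we see that $v_\theta$ is also the supremum of $\int\zeta^FdG$ over the exit laws with endpoints in $\mathbb Q\cup\{\infty\}$. This family is countable, so $v_\theta$ is measurable and an $\eps$-optimal member can be chosen measurably in $\theta$. Now \eqref{eq:fan} yields
\[
\int v_\theta\,\pi(d\theta)\le\bar R=\int\!\!\int\xi^FdF_\theta\,\pi(d\theta).
\]
As $\int\xi^FdF_\theta\le v_\theta$, equality holds for a.e.\ $\theta$.
\end{proof}

The next fact is \cite[Lemma~3.1]{NZ} in the case of identical players.

\begin{lemma}\label{le:atom}
In equilibrium, $g$ is constant on $(F(x-),F(x)]$ for all $x<\infty$. Hence $\xi^F=g\circ F$ on $[0,\infty)$.
\end{lemma}

\begin{proof}
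If $F\{x\}>0$, some best reply $F_\theta$ charges $x$. By continuity of $u_\theta$, we get $\xi^F(x)=u_\theta(x)\ge\xi^F(x+)\ge g(F(x))$. But $\xi^F(x)$ is the average of $g$ over $(F(x-),F(x)]$.
\end{proof}

\subsection{Identical Players and Cut-off Rewards}

\begin{proof}[Proof of Theorem~\ref{th:main}\,(ii).]
Let $F$ be an equilibrium aggregate, $Q$ its quantile function and $p=F\{\infty\}\le1/h(\infty)<1$. All players have value $\bar R$, so Lemma~\ref{le:reply} gives $u=\beta+\lambda h$ with $\beta+\lambda=\bar R$ and $u=\xi^F$ $F$-a.e. By Lemma~\ref{le:atom},
\[
\beta+\lambda h(Q(1-r))=m(p)1_{[0,p)}(r)+R(r)1_{[p,1]}(r)\quad\text{for a.e. }r.
\]
Letting $r\to1$ gives $\beta=0$, hence $\lambda=\bar R$. It remains to see that the right-hand side is $R^*$. If $p=0$, letting $r\to0$ gives $\bar Rh(\infty)\ge1$, so $p^*=0$. If $p>0$, then $m(p)=\bar Rh(\infty)$, so $p\ge p^*$ and the decreasing function $m$ is constant on $[p^*,p]$. Then either $p=p^*$, or $R=1$ on $[0,p)$ and both functions equal $R$.
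\end{proof}

\begin{proposition}\label{pr:cutoff}
If $R=1_{[0,\alpha)}$, the equilibrium is unique in every population.
\end{proposition}

\begin{proof}
The function $P(q)=\int1\wedge(1/h_\theta(q))\,\pi(d\theta)$ is decreasing on $[0,\infty]$, and strictly so where $P<1$. Given an equilibrium, let $q=\inf\{x:F(x)>1-\alpha\}\in[0,\infty]$.

If $q<\infty$, then $\xi^F=0$ on $[0,q)$ and $\xi^F=1$ on $(q,\infty]$. Thus $v_\theta=1\wedge(1/h_\theta(q))$, and integration gives $P(q)=\alpha$. This determines $q$ and forces $P(\infty)<\alpha$. A positive mass of types starts below $q$, and they attain their values only if $\xi^F(q)=1$. Hence $\xi^F=1_{[q,\infty]}$.

If $q=\infty$, then $\xi^F=0$ on $[0,\infty)$ and $v_\theta=\xi^F(\infty)/h_\theta(\infty)$. Thus $\xi^F(\infty)P(\infty)=\alpha$, which determines $\xi^F$ and forces $P(\infty)\ge\alpha$. The two cases exclude each other.
\end{proof}

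\begin{remark}
Suppose $P(\infty)<\alpha$. By Markov's inequality, every profile satisfies $F[x,\infty]\le P(x)$. Hence no profile has a larger quantile $\inf\{x:F(x)>1-\alpha\}$ than the equilibria of the cut-off at $\alpha$. The optimality of this cut-off in \cite[Theorem~4.1]{NZ} thus extends to such populations.
\end{remark}

\subsection{Convex Rewards}

\begin{proposition}\label{pr:convex}
If $R$ is convex, the equilibrium is unique in every population.
\end{proposition}

\begin{proof}
The function $g$ is convex and continuous. For some $y_0\in[0,1)$, it vanishes on $[0,y_0]$ and is strictly increasing on $[y_0,1]$. Let $(F^i_\theta)$, $i=1,2$, be equilibria with aggregates $F_i$, payoffs $\xi_i$ and majorants $u^i_\theta=\beta^i_\theta+\lambda^i_\theta h_\theta$.

\emph{Step 1: Exchanging best replies.} Let $M=(F_1+F_2)/2$. By \eqref{eq:xi} and convexity, $\xi^M\le(\xi_1+\xi_2)/2$. The equilibrium property gives $\int\xi_i\,dF_j\le\bar R$ for all $i,j$. Therefore
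\[
\bar R=\int\xi^MdM\le\frac14\sum_{i,j}\int\xi_i\,dF_j\le\bar R,
\]
and equality holds throughout. It follows that for a.e.\ $\theta$, both $F_\theta^1$ and $F^2_\theta$ are best replies to both $\xi_1$ and $\xi_2$. Also, $\xi^M=(\xi_1+\xi_2)/2$ holds $M$-a.e.

Suppose one payoff, say $\xi_1$, vanishes on $[0,\infty)$. Then $\int\xi_1\,dF_2=\int\xi_1\,dF_1$ gives $F_2(\infty-)=F_1(\infty-)\le y_0$, so $\xi_2=\xi_1$. We exclude this case from now on. Then all values are positive, and $u^i_\theta>0$ on $(0,\infty)$.

\emph{Step 2: Regularity.} By Lemma~\ref{le:atom}, $\xi_i=g\circ F_i$ is continuous on $[0,\infty)$ and $\xi_i(0)=0$. Its zero set is a compact interval of $F_i$-mass $y_0$, in which best replies can only charge $0$. Hence $F_i\{0\}=y_0$, and $F_i$ has no atoms in $(0,\infty)$.

If $\lambda^i_\theta=0$, then $F^i_\theta$ charges the set where $\xi_i|_{[0,\infty)}$ is maximal, because $F^i_\theta\{\infty\}<1$. This set is an interval in $(0,\infty)$ on which the cdf $F_i$ is constant, so it is $F_i$-null. Thus $\lambda^i_\theta>0$ for a.e.\ $\theta$.

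If $u^i_\theta(x)=\xi_i(x)$ at some $x\in(0,\infty)$, then $F_i(x)>y_0$ and $\xi_i$ has a finite upper right derivative at $x$. Hence so does $F_i$. Therefore $F_i|_{(0,\infty)}$ is carried by the union of the sets
\[
C_n=\{x>0:F_i(x')-F_i(x)\le n(x'-x)\text{ for }x<x'<x+1/n\}.
\]
Since $F_i(C_n\cap I)\le n|I|$ for all short intervals $I$, the measure $F_i$ is absolutely continuous on $(0,\infty)$.

Let $D$ be the set of $x\in(0,\infty)$ where $F_1,F_2,\xi_1,\xi_2$ are differentiable, $\xi_1'$ and $\xi_2'$ are positive, and $g$ is affine between $F_1(x)$ and $F_2(x)$. If $\xi_i$ is differentiable at a point where it touches $u^i_\theta$, then
\begin{equation}\label{eq:tangent}
\xi_i'(x)=\lambda_\theta^ih_\theta'(x)>0 .
\end{equation}
Together with Step~1, this shows that $D$ carries $M|_{(0,\infty)}$. On $D$ we have $0<\xi_i<\xi_i(\infty)$, and $\xi_i'=g_\pm'(F_i)F_i'$ for both one-sided derivatives of $g$. So $g$ is differentiable at $F_1(x)$ and at $F_2(x)$. The two derivatives agree, as $g$ is affine in between. Consequently
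\[
dF_2=\rho\,dF_1\ \text{ on }(0,\infty),\qquad\text{where }\rho=\xi_2'/\xi_1'\text{ on }D.
\]

\emph{Step 3: The density $\rho$ equals one.} Consider the planar curve $\Gamma(x)=(\xi_1(x),\xi_2(x))$. For $x\in D$, let $\Lambda(x)$ be its tangent line, which has slope $\rho(x)$. For a.e.\ $\theta$, both $F_\theta^1$ and $F_\theta^2$ are carried by
\[
S_\theta=\{x\in E_\theta\cap(D\cup\{0,\infty\}):u_\theta^i(x)=\xi_i(x)\text{ for }i=1,2\}.
\]
The set $\Gamma(S_\theta)$ lies on the line $\{(\beta^1_\theta+\lambda_\theta^1t,\beta^2_\theta+\lambda_\theta^2t):t\in\R\}$. By \eqref{eq:tangent}, this line is $\Lambda(x)$ for every $x\in S_\theta\cap D$.

Let $B=\{x\in D:\rho(x)>1,\ \Gamma(\infty)\notin\Lambda(x)\}$. By the above, $S_\theta$ is either disjoint from $B$ or contained in $B\cup\{0\}$. So on $S_\theta$, the function $\xi_11_B$ equals either $0$ or $\xi_1$. In both cases it has the same integral under $F^1_\theta$ and $F_\theta^2$, by Step~1. Integrating over $\theta$ gives $\int_B\xi_1(\rho-1)\,dF_1=0$, so $F_1(B)=0$. The same argument applies with $\rho<1$. It also applies with the roles of $0$ and $\infty$ exchanged, using the weight $\xi_1(\infty)-\xi_1$ in place of $\xi_1$.

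Thus, for $F_1$-a.e.\ $x\in D$, either $\rho(x)=1$ or $\Lambda(x)$ is the line through $\Gamma(0)$ and $\Gamma(\infty)$. In particular, $\rho-1$ does not change sign. As $F_1\{0\}=F_2\{0\}$, Step~1 gives
\[
0=\int(\xi_1(\infty)-\xi_1)\,d(F_2-F_1)=\int_D(\xi_1(\infty)-\xi_1)(\rho-1)\,dF_1 .
\]
Hence $\rho=1$ $F_1$-a.e., and $F_1=F_2$.
\end{proof}

\section{Proof of Theorem~\ref{th:main}: Multiplicity}

We build equilibria by assigning a set of ranks to each type. Moving these sets while keeping their sizes will produce a second equilibrium. Both are verified by the next lemma.

\begin{lemma}\label{le:verify}
Let $(A_\theta)$ be a finite partition of $(0,1)$ with $|A_\theta|=\pi\{\theta\}>0$, and let $v_\theta$ be the average of $g$ over $A_\theta$. Let $u_\theta$ be a strictly increasing affine transformation of $h_\theta$ with $u_\theta(x_\theta)=v_\theta$ and $u_\theta(\infty)=\infty$. Suppose that $\varphi=\min_\theta u_\theta$ satisfies
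\[
\varphi(0)=0\qquad\text{and}\qquad\varphi=u_\theta\ \text{ on }\varphi^{-1}(g(A_\theta))\text{ for all }\theta.
\]
Then the laws $F_\theta$ of $\varphi^{-1}(g(U))$ given $U\in A_\theta$ form an equilibrium with values $v_\theta$.
\end{lemma}

\begin{proof}
We have $\int u_\theta\,dF_\theta=v_\theta=u_\theta(x_\theta)$, so $F_\theta\in\cF_\theta$. Since $F(x)=|\{g\le\varphi(x)\}|$ and $g$ is left-continuous, $\xi^F\le g\circ F\le\varphi$. Both $\xi^F$ and $\varphi$ have $F$-integral $\bar R$, so they agree $F$-a.e. Thus $F_\theta$ earns $v_\theta$, whereas any $G\in\cF_\theta$ earns at most $\int u_\theta\,dG\le v_\theta$.
\end{proof}

\subsection{Three Brownian Types}

Let $\cD\subseteq(0,1)$ be the set where $g$ has a finite derivative; it has full measure. A \emph{triple} consists of points $y_a<y_b<y_c$ in $\cD$ at which $g$ takes values $a<b<c$. Given a triple, put $A_1=(y_a,y_b]$, $A_2=(y_b,y_c]$ and
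\[
I_i=\int_{A_i}g\,dy,\qquad T_1=\int_{A_1}\frac{g-a}{b-a}\,dy,\qquad T_2=\int_{A_2}\frac{c-g}{c-b}\,dy,\qquad k=\frac{c-a}{\bar R-I_1-I_2}.
\]
All these numbers are positive.

\begin{proposition}\label{pr:three}
Suppose some triple satisfies
\begin{equation}\label{eq:T}
\frac{b-a+kI_1}{T_1}>\frac{c-b+kI_2}{T_2}.
\end{equation}
Then some population of three types with unit volatility and drifts $0,-\kappa/2,-\kappa/2$, where $\kappa>0$, has two equilibria with different values.
\end{proposition}

\begin{proof}
For small $\eps\ge0$, let $A_i^\eps=A_i+\eps$ for $i=1,2$, and let $A_0^\eps$ be the rest of $(0,1)$. Let $v_\theta^\eps$ be the average of $g$ over $A^\eps_\theta$. Write $a^\eps=g(y_a+\eps)$, and similarly $b^\eps,c^\eps$. We omit the superscript when $\eps=0$. Note that $v_0>0$ and $a<v_1<b<v_2<c$.

\emph{Step 1: The first equilibrium.} Fix $\kappa>0$. By a \emph{curve} we mean a strictly increasing affine transformation of $e^{\kappa x}$, that is, a scale function for the drift $-\kappa/2$. By convexity, the curve through $(a,a)$ and $(c,c)$ reaches height $b$ at some $\hat b>b$. Put $\bar x_a=a$, $\bar x_b=(b+\hat b)/2$ and $\bar x_c=c$. Let $u_0(x)=x$, let $u_1$ be the curve through $(\bar x_a,a)$ and $(\bar x_b,b)$, and let $u_2$ be the curve through $(\bar x_b,b)$ and $(\bar x_c,c)$. Since $b<\bar x_b<\hat b$,
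\begin{equation}\label{eq:order}
\bar x_a<\bar x_b<\bar x_c,\qquad u_1'>u_2',\qquad u_1(\bar x_b)<u_0(\bar x_b).
\end{equation}
These inequalities and convexity show that $\min_\theta u_\theta$ equals $u_0,u_1,u_2,u_0$ in turn, with changes at $\bar x_a,\bar x_b,\bar x_c$. Give type $\theta$ the mass $|A_\theta|$ and the initial value $x_\theta=u_\theta^{-1}(v_\theta)>0$. Lemma~\ref{le:verify} yields an equilibrium with values $v_\theta$.

The slope ratios
\[
r_a=u_1'(\bar x_a),\qquad r_b=u_2'(\bar x_b)/u_1'(\bar x_b),\qquad r_c=1/u_2'(\bar x_c)
\]
lie in $(0,1)$ and tend to $1$ as $\kappa\to0$. Since $u_2'(\bar x_c)\ge\kappa(c-b)$, we have $r_c\to0$ as $\kappa\to\infty$.

\emph{Step 2: A shifted candidate.} We define $u^\eps_\theta=L^\eps_\theta\circ u_\theta$ with affine maps satisfying $L^\eps_\theta(v_\theta)=v^\eps_\theta$. Each map is fixed by one more condition: $L_0^\eps(0)=0$; the function $u_1^\eps$ meets $u_0^\eps$ at height $a^\eps$; and $u_2^\eps$ meets $u_1^\eps$ at height $b^\eps$. For $\kappa$ in a compact subset of $(0,\infty)$ and small $\eps$, these maps are well defined and continuous in $\kappa$. As $\eps\to0$ they tend to the identity, uniformly in such $\kappa$. Let
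\[
\Delta(\kappa,\eps)=(u_2^\eps)^{-1}(c^\eps)-(u_0^\eps)^{-1}(c^\eps).
\]
If $\Delta(\kappa,\eps)=0$, then $u_2^\eps$ meets $u_0^\eps$ at height $c^\eps$, and for small $\eps$ the strict inequalities \eqref{eq:order} persist. Lemma~\ref{le:verify} then gives an equilibrium of the same population with values $v^\eps_\theta$. As $v_0^\eps<v_0$ for small $\eps>0$, it remains to find such a zero.

\emph{Step 3: Choosing the drift.} Let $\ell_\theta$ be the derivative of $L_\theta^\eps$ at $\eps=0$, an affine function. At the crossing of height $z\in\{a,b,c\}$, the derivative of $(u_\theta^\eps)^{-1}(z^\eps)$ is $(g'(y_z)-\ell_\theta(z))/u_\theta'(\bar x_z)$. The defining conditions thus give $\ell_0(z)=-kz$ and
\begin{align*}
\ell_1(a)&=r_a\ell_0(a)+(1-r_a)g'(y_a),&\int_{A_1}\ell_1(g)\,dy&=b-a,\\
\ell_2(b)&=r_b\ell_1(b)+(1-r_b)g'(y_b),&\int_{A_2}\ell_2(g)\,dy&=c-b.
\end{align*}
Moreover,
\[
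e(\kappa):=\lim_{\eps\downarrow0}\frac{\Delta(\kappa,\eps)}\eps=r_c\big(g'(y_c)-\ell_2(c)\big)-\big(g'(y_c)-\ell_0(c)\big).
\]
The equations show that $\ell_2(c)$ is bounded in $\kappa$. Hence $e(\kappa)\to-g'(y_c)-kc<0$ as $\kappa\to\infty$.

In the limit $\kappa\to0$, we obtain
\[
\ell_1-\ell_0=\gamma\,\frac{z-a}{b-a},\qquad\ell_2-\ell_0=\gamma\,\frac{c-z}{c-b}-e(0+)\,\frac{z-b}{c-b},
\]
where $\gamma$ is the left-hand side of \eqref{eq:T}. The integral condition on $\ell_2$ becomes
\[
e(0+)\,(|A_2|-T_2)=\gamma T_2-(c-b+kI_2),
\]
so $e(0+)>0$ by \eqref{eq:T}. Fix $\kappa_0<\kappa_1$ with $e(\kappa_0)>0>e(\kappa_1)$. For all small $\eps>0$, the continuous function $\Delta(\cdot,\eps)$ has a zero in $[\kappa_0,\kappa_1]$.
\end{proof}

\subsection{Relating the Criterion to Convexity}

For smooth $g$ with $g'>0$, an expansion shows that \eqref{eq:T} detects points where $g''<0$. The next lemma makes this work without any regularity assumption.

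\begin{lemma}\label{le:shape}
Suppose no triple satisfies \eqref{eq:T}. Then:
\begin{enumerate}
\item[(a)] Every jump of $g$ ends at level $1$.
\item[(b)] Unless $R$ is a cut-off, there is an interval $(p,q)\neq\emptyset$ on which $g$ is convex and strictly increasing.
\item[(c)] If $R$ has no top plateau, it is convex.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: Jumps.} Suppose $g(y)<g(y+)<1$. Fix $y_c\in\cD$ with $c>g(y+)$, and let $y_a\uparrow y$ and $y_b\downarrow y$ in $\cD$. Then $T_1\to0$, so the left-hand side of \eqref{eq:T} diverges, while the right-hand side stays bounded. This contradiction proves~(a).

\emph{Step 2: Flat pieces.} Suppose $g=b\in(0,1)$ on a maximal nondegenerate interval with right endpoint $y$, and $g(y+)=b$. Fix $y_b$ inside that interval and $y_a\in\cD$ with $a<b$. Let $y_c\downarrow y$ in $\cD$. Then $c\to b$, $T_2\to y-y_b$ and $I_2\to b(y-y_b)$, so the right-hand side of \eqref{eq:T} is $kb+o(1)$. Since $I_1\ge bT_1$, the left-hand side is at least $kb+(b-a)/T_1$. This is again a contradiction.

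Let $p=\max\{g=0\}$ and $\bar y=\sup\{g<1\}$. By Step~1, $g$ is continuous on $[0,\bar y]$. Let $q=\min\{y\ge p:g(y)=g(\bar y)\}$. By Step~2, $g$ is strictly increasing on $[p,q]$. If $p=q$, then $R$ is a cut-off. If $R$ has no top plateau, then $q=1$. So (b) and (c) follow once we show that $g$ is convex on $(p,q)$.

\emph{Step 3: A differential inequality.} Fix a compact interval $K\subset(p,q)$ and put $C=1/\int_{\max K}^1g\,dy$. For $y<t$ in $K$, define
\[
w=t-y,\quad d=g(t)-g(y),\quad J=\int_y^t(g(s)-g(y))\,ds,\quad S=\frac{d^2}J,\quad\omega=\Big(2-\frac{dw}J\Big)^++d.
\]
As $J\le dw$, we have $d\le wS$ and $\omega\le2$.

Let $y,t\in\cD$ and take $y_a=y$, $y_b=t$. We can let $y_c\downarrow t$ in $\cD$ so that $\liminf T_2/(y_c-t)\ge\frac12$. This is clear if $g'(t)>0$. If $g'(t)=0$, the slope of the chord of $g$ over $[t,t']$ is continuous and positive in $t'$ and tends to $0$ as $t'\downarrow t$. It therefore attains its running maximum at points $t'$ arbitrarily close to $t$. For these, $g$ lies below the chord, so the choice $y_c=t'$ gives $T_2\ge(t'-t)/2$. By continuity, we may replace $t'$ by a nearby point of $\cD$.

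Passing to this limit in the negation of \eqref{eq:T}, we find
\[
S+k\Big(a\,\frac{dw}J+d\Big)\le2g'(t)+2k(a+d),\qquad\text{where now }k=\frac d{\bar R-I_1}\le Cd .
\]
Consequently,
\begin{equation}\label{eq:diff}
2g'(t)\ge S-Cd\omega\ge S(1-Cw\omega).
\end{equation}

\emph{Step 4: Convexity.} Assume $w\le1/(4C)$. Then \eqref{eq:diff} gives
\begin{equation}\label{eq:lip}
g'(t)\ge d/(4w)>0 .
\end{equation}
As $K$ is arbitrary, $g'>0$ on $\cD\cap(p,q)$. Fix $y\in\cD\cap K$ and regard $S$ and $\omega$ as functions of $t$. As $t\downarrow y$, we then have $S\to2g'(y)$ and $\omega\to0$. The function $\log S=2\log d-\log J$ is the sum of an increasing function and a $C^1$ function, so its increments dominate the integral of its a.e.\ derivative. That derivative is $(2g'(t)-S)/d\ge-C\omega$. Using \eqref{eq:diff} once more, we get for $t\in\cD\cap K$ that
\[
\log g'(t)-\log g'(y)\ge-C\int_y^t\omega(s)\,ds-2Cw\,\omega(t).
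\]
The right-hand side is at least $-6Cw$, so $f(y)=\log g'(y)+6Cy$ is increasing on $\cD\cap K$. It is also $o(w)$ as $t\downarrow y$, so an increasing extension of $f$ has derivative at least $6C$ a.e. Hence $g'$ is increasing on $\cD\cap(p,q)$. In particular it is locally bounded, and \eqref{eq:lip} shows that $g$ is locally Lipschitz. Thus $g$ is convex on $(p,q)$.
\end{proof}

\subsection{Rewards with a Top Plateau}

It remains to treat rewards such as $R(r)=1\wedge2(1-r)$, which are convex away from a top plateau. We use a type that holds both a part of the plateau and a thin band of lower ranks.

\begin{proposition}\label{pr:six}
Suppose $R$ has a top plateau and $g$ is convex and strictly increasing on some interval $(p,q)\ne\emptyset$. Then some population of six types with unit volatility and smooth, compactly supported drifts has two equilibria with different values.
\end{proposition}

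\begin{proof}
Choose $y^*\in(p,q)$ at which the increasing function $g'_+$ is differentiable. Then $s=g'(y^*)>0$, $g(y^*)\in(0,1)$ and $g'_\pm(y)=s+O(|y-y^*|)$. Fix $y_8<1$ in the interior of $\{g=1\}$, and let $y_0=0$, $y_9=1$. For small $\delta>0$, define $y_1,\dots,y_7$ and velocities $t_j$ by
\[
\begin{array}{c|ccccccc}
j&1&2&3&4&5&6&7\\\hline
y_j-y^*&-\delta^3&0&\delta^8&2\delta^8&3\delta^8&\delta^3&2\delta^3\\
t_j&1&-\delta^{-3}&-\delta^{-3}&\delta^4-\delta^{-3}&\delta^4-\delta^{-3}&1+\delta^4&1+\delta^4
\end{array}
\]
together with $t_8=\delta^4$ and $t_0=t_9=0$. Excluding countably many $\delta$, we have $y_1,\dots,y_8\in\cD$. The heights $z_j=g(y_j)$ satisfy $0<z_1<\dots<z_8=1$. Assign the block $(y_{j-1},y_j]$ to the type $\theta(j)$, where
\[
(\theta(1),\dots,\theta(9))=(0,1,2,3,4,1,5,0,3).
\]
Let $A_\theta$ be the union of the blocks of type $\theta$. Define $A^\eps_\theta$ and $z_j^\eps$ in the same way from the points $y_j+\eps t_j$. The velocities are chosen so that $|A_\theta^\eps|=|A_\theta|$. Let $v_\theta$ and $v_\theta^\eps$ be the averages of $g$ over these sets.

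\emph{Step 1: A linear problem.} We claim that for small $\delta$ there are affine functions $\ell_0,\dots,\ell_5$ with $\ell_0(0)=0$ such that
\begin{gather}
\int_{A_\theta}\ell_\theta(g)\,dy=\sum_{j:\,\theta(j)=\theta}(t_jz_j-t_{j-1}z_{j-1})\quad\text{for all }\theta,\label{eq:value}\\
r_j:=\frac{\ell_{\theta(j+1)}(z_j)-t_jg'(y_j)}{\ell_{\theta(j)}(z_j)-t_jg'(y_j)}\in(0,1)\quad\text{for }j=1,\dots,8.\label{eq:ratio}
\end{gather}
A new type enters at each $j\in N=\{1,2,3,4,6\}$. If we prescribe $r_j$ for $j\in N$, then \eqref{eq:value} determines $\ell_0,\dots,\ell_5$ successively, because $v_{\theta(j+1)}>z_j$ for these $j$. The solution depends continuously on the prescribed numbers. It therefore suffices to solve with $\ell_{\theta(j+1)}(z_j)=\ell_{\theta(j)}(z_j)$ for $j\in N$ and to check two things: the denominators in \eqref{eq:ratio} do not vanish for $j\in N$, and \eqref{eq:ratio} holds for $j=5,7,8$. We can then take $r_j$ slightly below $1$ for $j\in N$.

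For type $0$, the right-hand side of \eqref{eq:value} is $-3s\delta^3+O(\delta^4)$. So $\ell_0(z)=-kz$, with $k>0$ of exact order $\delta^3$. For type $1$, it is
\[
(z_6-z_1)+\delta^4(z_6-z_5)+\delta^{-3}(z_5-z_2)=2s\delta^3+3s\delta^5+O(\delta^6).
\]
We also have $\ell_1(z_1)|A_1|=O(\delta^6)$ and $\int_{A_1}(g-z_1)\,dy=2s\delta^6+O(\delta^9)$. Hence $\ell_1$ has slope $\delta^{-3}(1+\frac32\delta^2+O(\delta^3))$, and
\[
\ell_1(z_2)=s+O(\delta^2),\qquad\ell_1(z_5)=\ell_1(z_2)+O(\delta^5),\qquad\ell_1(z_6)=2s+3s\delta^2+O(\delta^3).
\]
Each of the types $2,4,5$ holds a single block $j$, with $t_{j-1}=t_j$. If $w$ is the length of the block, then $g'_\pm=s+O(w)$ on it, and \eqref{eq:value} gives
\begin{equation}\label{eq:reflect}
\ell_\theta(z_j)=2st_j-\ell_\theta(z_{j-1})+O\big(w|t_j|+w|\ell_\theta(z_{j-1})|\big).
\end{equation}
In particular,
\[
\ell_5(z_7)=-3s\delta^2+O(\delta^3),\qquad\ell_2(z_3)=-2s\delta^{-3}-\ell_1(z_2)+O(\delta^5).
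\]
For type $3$, the right-hand side of \eqref{eq:value} is $-\delta^4(1-z_4)-\delta^{-3}(z_4-z_3)$. Its lower block has length $\delta^8$, and $\ell_3(z_3)=O(\delta^{-3})$. Thus
\[
\ell_3(1)=-\frac{1-g(y^*)}{1-y_8}\,\delta^4+O(\delta^5),\qquad\ell_3(z_4)=\ell_2(z_3)+O(\delta^5).
\]
Now \eqref{eq:reflect} for type $4$ yields $\ell_4(z_5)=\ell_1(z_2)+2s\delta^4+O(\delta^5)$. For small $\delta$, we conclude that
\[
\ell_4(z_5)>\ell_1(z_5)>t_5g'(y_5),\qquad\ell_5(z_7)<\ell_0(z_7)<t_7g'(y_7),\qquad\ell_0(1)<\ell_3(1)<0=t_8g'(y_8).
\]
This is \eqref{eq:ratio} for $j=5,7,8$. The denominators for $j=1,2,3,4,6$ are asymptotic to $-s$, $s\delta^{-3}$, $-s\delta^{-3}$, $-s\delta^{-3}$ and $s$. The claim follows. We now fix $\delta$ and the functions $\ell_\theta$.

\emph{Step 2: Two concave payoffs.} By \eqref{eq:value}, $v_\theta^\eps=v_\theta+\eps\ell_\theta(v_\theta)+o(\eps)$. Since $v_\theta>0$, there are constants $c_\theta=1+o(\eps)$ such that $L_\theta(z)=c_\theta(z+\eps\ell_\theta(z))$ maps $v_\theta$ to $v_\theta^\eps$. Note that $L_0(0)=0$.

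We define affine functions $f_1,\dots,f_9$ and $f_j^\eps=L_{\theta(j)}\circ f_j$ recursively. Let $f_1(x)=x$. Choose $f_{j+1}$ so that it meets $f_j$ at height $z_j$, and so that $f^\eps_{j+1}$ meets $f_j^\eps$ at height $z_j^\eps$. Given the first condition, the second one says that
\[
\frac{f_{j+1}'}{f_j'}=\frac{L_{\theta(j+1)}^{-1}(z_j^\eps)-z_j}{L_{\theta(j)}^{-1}(z_j^\eps)-z_j},
\]
and this ratio tends to $r_j\in(0,1)$ as $\eps\to0$. Fix a small $\eps>0$. In each of the families $(f_j)$ and $(f_j^\eps)$, the slopes are positive and strictly decreasing, and consecutive members cross at strictly increasing positive heights. Hence $\varphi=\min_jf_j$ and $\varphi^\eps=\min_jf_j^\eps$ vanish at $0$ and run through their nine pieces in order, changing at the heights $z_j$ and $z_j^\eps$ respectively.

\emph{Step 3: The population.} Let $u_\theta=\min_{j:\,\theta(j)=\theta}f_j$. Then $u_\theta\ge\varphi$ and $L_\theta\circ u_\theta\ge\varphi^\eps$, with equality on the pieces of type $\theta$. The blocks of one type are not adjacent, so both inequalities are strict near any corner of $u_\theta$. We can thus round off the corners, keeping both inequalities, so that $u_\theta$ is smooth with $u_\theta'>0$.

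Give type $\theta$ the mass $|A_\theta|$, unit volatility, the drift $-u_\theta''/(2u_\theta')$ and the initial value $u_\theta^{-1}(v_\theta)$. The latter is positive, as $v_\theta$ is the mean of $u_\theta(\varphi^{-1}(g(U)))$ given $U\in A_\theta$. Lemma~\ref{le:verify} applies both to $(A_\theta,u_\theta)$ and to $(A^\eps_\theta,L_\theta\circ u_\theta)$. The two equilibria have different values, because $\ell_0(v_0)<0$ implies $v_0^\eps<v_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}\,(iii) and (iv).]
Let $R$ be neither convex nor a cut-off. If some triple satisfies \eqref{eq:T}, Proposition~\ref{pr:three} applies. By Lemma~\ref{le:shape}\,(c), this is the case when $R$ has no top plateau. By Lemma~\ref{le:shape}\,(a), it is also the case when $R$ takes finitely many values, since the first jump of $g$ then ends below $1$. If no triple satisfies \eqref{eq:T}, parts (b) and (c) of the lemma give the hypotheses of Proposition~\ref{pr:six}. This proves~(iv).

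The values are determined by $\xi^F$, so (iv) gives the necessity in~(iii). Sufficiency is Propositions~\ref{pr:cutoff} and~\ref{pr:convex}.
\end{proof}

\begin{remark}
Proposition~\ref{pr:six} uses state-dependent drifts. We do not know whether constant drifts suffice for the rewards that are covered only by that proposition.
\end{remark}

\end{document}
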